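\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Safe Multi-Agent Policy Iteration with Convergence to the Maximal Controlled Invariant Set up to an Optimal Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agent-by-agent policy iteration is a scalable approach to safe multi-agent reinforcement learning (MARL) with state-wise constraints, but its guarantees are local. The controlled invariant set (CIS) of the equilibrium it reaches can be empty when the maximal CIS is large, and each iteration visits a joint state space of exponential size. We determine when these limitations can be removed for heterogeneous agents that have separate deterministic dynamics and share constraints on their total load. For capacity constraints, we construct a cooperative game in which \emph{every} Nash equilibrium is safe for all time, from every state of the maximal CIS of slightly tightened constraints. Every equilibrium also nearly matches the return of the best centralized policy that obeys the tightened constraints. A capacity $b$ is tightened by $O(\sqrt{b\log N})$, where $N$ measures the number of agents and constraints, the size of one agent, and a common period of the agents. Agent-by-agent updates attain these guarantees in polynomial time from any initialization, without a backup policy or terminal set. We then show that the result is sharp in two senses. Reducing the margin to a small constant multiple of $\sqrt{b\log N}$ is NP-hard. Moreover, among fixed constraint sets for the average load, every convex set admits a polynomial-time approximation scheme for large teams, while every nonconvex set makes approximation PSPACE-hard under quasi-polynomial reductions. For identical agents with collision constraints, we compute the maximal CIS exactly.
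\end{abstract}

\section{Introduction}
Many cooperative systems consist of agents that move independently and share limited resources. Aircraft share sectors, robots share corridors, and appliances share a feeder. Safety in such systems is \emph{state-wise}: no capacity may be exceeded at any time. An agent may be unable to stop or to shed its load, so a state that respects all capacities can still make a later violation unavoidable. The states from which violations can be avoided forever form the maximal controlled invariant set (CIS).

Li and Azizan \cite{li} brought this feasibility issue into the theory of safe multi-agent reinforcement learning (MARL). Their agent-by-agent iteration converges to a Nash equilibrium of the safety value function, and they call its CIS a \emph{maximal identifiable} CIS. Inside that set, their task policies converge to a generalized Nash equilibrium. Three gaps remain. First, some states of the maximal CIS are missed, and the equilibrium cannot tell them from infeasible states. Second, the return of the equilibrium is not compared with the team optimum. Third, the iteration avoids enumerating joint actions but still enumerates joint states. The loss of global optimality is presented in \cite{li} as the cost of scalability. This paper asks when that cost has to be paid.

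Some structure is necessary, since an arbitrary transition function can hide a single safe joint action among exponentially many. We study teams with separate local dynamics and constraints on aggregate load. The main difficulty is the infinite horizon. There are infinitely many constraints, discounting hides the late ones, and a joint trajectory may run for exponentially many steps before it repeats a state. Our key observation is that the team need not repeat a joint state. Each agent can return to an earlier state of its own, and if the agents do so at different times, the aggregate load barely changes. Our contributions are as follows.
\begin{itemize}
\item We give a cooperative game whose Nash equilibria are all safe forever and nearly team-optimal, on the maximal CIS up to a square-root margin. Agent-by-agent iteration reaches this guarantee at a geometric rate and in polynomial total time (Theorem~\ref{thm:main}). For identical agents with occupancy limits, we remove the margin (Theorem~\ref{thm:exact}).
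\item We prove that, for heterogeneous agents, no polynomial-time algorithm improves the margin by more than a constant factor unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:margin}).
\item We prove a dichotomy over all compact constraint sets of fixed dimension. Under a standard complexity assumption, the maximal CIS of a large team can be approximated in polynomial time if and only if the set is convex (Theorem~\ref{thm:dichotomy}).
\end{itemize}
As in the main theory of \cite{li}, the model is finite, deterministic, and available to the algorithm. Unlike \cite{li}, we do not allow one agent to affect the dynamics of another.

\section{Related Work}
\textbf{Safe MARL} has mostly been studied with constraints on cumulative cost, for example through trust regions \cite{gu} or mean-field approximation \cite{mondal}. Recent work treats separable dynamics with Lagrange multipliers \cite{amaya} and aggregate chance constraints over a finite horizon \cite{fu}. Our starting point is the state-wise formulation of \cite{li}, which builds on one-agent-at-a-time policy iteration \cite{bertsekas}. We keep its update pattern and change the policy class and the shared objective.

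\textbf{Weakly coupled control} is the closest line of work. Nilsson and Ozay \cite{nilsson} enforce counting constraints forever for one or several classes of nearly identical systems. They search for a prefix and a periodic suffix with an integer program indexed by cycles, and give converse results and a rounding scheme. The prefix--suffix format and the idea of spreading agents along cycles come from there. Zhang, Hong, and Wang \cite{zhang} obtain an $O(1/\sqrt n)$ average-reward gap for $n$ fully heterogeneous stochastic agents under hard budgets. They assume a cost-free action at every state, so every state is feasible. For stochastic systems, deciding exactly whether an expected load stays below a threshold forever is Positivity-hard, and Akshay et al.\ \cite{akshay} give template-based methods for it. We know of no earlier polynomial-time approximation of the maximal CIS for heterogeneous teams, and of no matching lower bound or dichotomy.

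\textbf{Proof techniques} are borrowed from several areas. Exponential congestion costs are classical in routing \cite{aspnes} and in bottleneck games \cite{kannan}. Summing unilateral deviations toward a benchmark is the smoothness argument of \cite{roughgarden}. Our margin lower bound builds on the reduction idea of Charikar, Newman, and Nikolov \cite{cnn} for discrepancy. The dichotomy uses probabilistically checkable proofs of proximity \cite{bghsv,dinur}, which were also used to make PSPACE-hardness robust in \cite{hirahara}. It combines them with a tensor code that is read in one pass, in the spirit of \cite{gupta}.

\section{Multi-Agent Periodic Policy Iteration}
In this section, we formulate the problem, reduce the infinite horizon to a polynomial one, and analyze the resulting game.

\subsection{Problem Formulation}
\begin{definition}[load-coupled team]
Each agent $i\in\{1,\dots,n\}$ has a set $\mathcal X_i$ of at most $S$ states, a set $\mathcal U_i$ of at most $C$ actions, dynamics $f_i:\mathcal X_i\times\mathcal U_i\to\mathcal X_i$, a reward $r_i:\mathcal X_i\times\mathcal U_i\to[0,1]$, and loads $g_{ij}:\mathcal X_i\to[0,1]$ on resources $j\in\{1,\dots,m\}$. Resource $j$ has capacity $b_j>0$. The total load and the constraint function are
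\[
y_j(x)=\sum_i g_{ij}(x_i),\qquad h(x)=\min_j\{b_j-y_j(x)\}.
\]
The return of a joint trajectory is $R=\sum_iR_i$, where $R_i=(1-\gamma)\sum_{t\ge0}\gamma^tr_i(x_{i,t},u_{i,t})$ and $\gamma\in(0,1)$.
\end{definition}

This is a state-wise-constrained cooperative Markov game in the sense of \cite{li}, with up to $S^n$ states. Private constraints can be enforced exactly by first restricting each agent to its own maximal CIS.

The period of a strongly connected component (SCC) that contains a cycle is the greatest common divisor of its cycle lengths. Let $P$ be a common multiple of these periods over the transition graphs of all agents. We can take $P=1$ if all such components are aperiodic, and $P=\operatorname{lcm}(1,\dots,S)$ in every case. Put $N=n+m+S+C+P$.

\begin{definition}[maximal CIS with margin]
A joint trajectory is $\delta$-safe if
\[
y_j(x_t)\le b_j-\delta\sqrt{b_j}\qquad\text{for all $j$ and all $t\ge0$}.
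\]
Let $\cS_\delta$ be the set of states from which such a trajectory exists, and let $R^{\rm opt}_\delta(x)$ be the largest return of one from $x$. Thus $\cS_0$ is the maximal CIS and $R^{\rm opt}_0$ is the team optimum. We write \emph{safe} for $0$-safe.
\end{definition}

\begin{remark}
The equilibria of \cite{li} can miss all of $\cS_0$ in this class. Let $\mathcal X_i=\mathcal U_i=\{0,1\}$ and $f_i(x_i,u_i)=u_i$. Half of the agents put load $x_i$ on resource 1, the others put load $x_i$ on resource 2, and $b_1=b_2=n/4$. Suppose all agents always choose $1$. Whatever a single agent does instead, $h(x_t)=-n/4$ for every $t\ge1$. This policy is therefore a Nash equilibrium of the safety value function, and its CIS is empty. Yet every state with $h(x)\ge0$ lies in $\cS_0$.
\end{remark}

\subsection{From a Finite Horizon to All Time}
Fix an accuracy $\varepsilon\in(0,1/4)$ and define
\begin{equation}\label{eq:horizons}
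\begin{gathered}
T_0=\left\lceil\frac{\ln(n/\varepsilon)}{1-\gamma}\right\rceil,\qquad \tau=PS^2,\qquad L=n\tau,\\
T=T_0+nSL,\qquad H=T+2\tau+L.
\end{gathered}
\end{equation}

\begin{definition}[plan]
A plan $\pi_i$ is a state--action trajectory of agent $i$, from its given initial state, that has period $L+\tau$ from time $T+\tau$ onward.
\end{definition}

An agent needs only a clock to execute a plan. A joint plan $\pi=(\pi_1,\dots,\pi_n)$ visits all of its states before time $H$, so its safety can be checked exactly. The next lemma shows that random plans can imitate any trajectory. It is essential that the weights in it are the same for all agents.

\begin{lemma}[staggered closing]\label{lem:closing}
There are weights $\kappa_t(s)\ge0$ with $\sum_{s<T}\kappa_t(s)\le1$, depending only on $n,S,P,T_0$, with the following property. For every trajectory of any agent $i$, with states $\xi_0,\xi_1,\dots$, there is a random plan that agrees with it for the first $T_0$ steps and whose states $x'_t$ satisfy
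\begin{equation}\label{eq:closing}
\E\, g(x'_t)\le\sum_{s<T}\kappa_t(s)\,g(\xi_s)+\frac2n
\end{equation}
for all $t\ge0$ and all $g:\mathcal X_i\to[0,1]$.
\end{lemma}

\begin{proof}
We use Wielandt's bound \cite{wielandt}: the $k$-th power of a primitive nonnegative matrix of order at most $S$ is positive for all $k\ge(S-1)^2+1$. In an SCC of period $p$, the $p$-th power of the adjacency matrix is primitive on each cyclic class. Since $p$ divides $P$, any two states of one cyclic class are joined by a walk of length exactly $\tau$, and by one of length exactly $L+\tau$.

Draw $a$ uniformly from $\{T_0+kL:0\le k<nS\}$ and, independently, $\theta$ uniformly from $\{P,2P,\dots,L\}$. Define a clock $c_t$ as follows. For $t<a+\theta$, let $c_t=t$. From time $a+\theta$ on, the clock alternates between $\tau$ steps in which it is \emph{idle} and $L$ steps in which it reads $a,a+1,\dots,a+L-1$. All readings are less than $T$. Set $\kappa_t(s)=\Pr(c_t=s)$.

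The clock is idle at time $t$ only if $(t-a-\theta)\bmod(L+\tau)$ is less than $\tau$. For fixed $a$, the $L/P$ values of $\theta$ give distinct residues, all congruent modulo $P$. At most $\tau/P$ of them are less than $\tau$. Hence the clock is idle at time $t$ with probability at most $\tau/L=1/n$.

Call $a$ \emph{good} if $\xi_a,\dots,\xi_{a+L}$ lie in one SCC. A trajectory changes its SCC at most $S-1$ times, so $a$ is bad with probability less than $1/n$.

If $a$ is good, then $\xi_{a+\theta}$ and $\xi_{a+L}$ lie in the cyclic class of $\xi_a$. Fix a walk of length $\tau$ from each of them to $\xi_a$. The agent copies step $c_t$ of the given trajectory while the clock runs, and follows the appropriate walk while the clock is idle. The result has period $L+\tau$ from time $a+\theta+\tau\le T+\tau$, so it is a plan.

If $a$ is bad, the agent follows the trajectory for $T_0$ steps, moves to a state on a cycle in at most $S$ further steps, and repeats a closed walk of length $L+\tau$. This is also a plan.

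Outside an event of probability at most $2/n$, the clock is running at time $t$ and $x'_t=\xi_{c_t}$. Since $0\le g\le1$, inequality \eqref{eq:closing} follows.
\end{proof}

\subsection{Iteration Scheme}
We now fix the margin. Let
\begin{equation}\label{eq:margin}
\Lambda=\ln\frac{(n+1)mH}{\varepsilon},\qquad \delta=4\sqrt\Lambda,\qquad \eta_j=\sqrt{\frac{\Lambda}{b_j}}.
\end{equation}
Then $\Lambda\ge2$ and $\Lambda=O\big(\log\frac{N}{\varepsilon(1-\gamma)}\big)$. We assume $b_j\ge\delta^2$ for all $j$, since otherwise $\cS_\delta$ is empty. In particular, $\eta_j\le1/4$.

The agents choose plans and share the objective
\begin{equation}\label{eq:objective}
\begin{gathered}
J(\pi)=R(\pi)-(n+1)\Phi(\pi),\\
\Phi(\pi)=\sum_{t<H}\sum_{j=1}^m\exp\big(\eta_j(y_j(x_t)-b_j)\big).
\end{gathered}
\end{equation}
The \emph{gain} of agent $i$ is $G_i(\pi)=\max_{\pi_i'}J(\pi'_i,\pi_{-i})-J(\pi)$. A joint plan is a Nash equilibrium if all gains are zero. Equilibria exist because $J$ has a maximizer. Algorithm~\ref{alg} improves $J$ one agent at a time.

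\begin{algorithm}[t]
\caption{Multi-agent periodic policy iteration}\label{alg}
\KwIn{State $x$ and any joint plan $\pi$ from $x$.}
\For{$\lceil n(n+\Lambda)\rceil$ iterations}{
Order the agents so that one with the largest gain is first\;
\For{each agent $i$ in this order}{
$\pi_i\leftarrow\operatorname{argmax}_{\pi'_i}J(\pi'_i,\pi_{-i})$\;
}}
Return $\pi$ if $h(x_t)\ge0$ for all $t<H$, and reject $x$ otherwise\;
\end{algorithm}

Each update is an unconstrained single-agent problem. With $\pi_{-i}$ fixed, $J$ is a constant plus a sum over $t<H$ of terms that depend only on $(x_{i,t},u_{i,t})$. Rewards in the periodic part carry the extra factor $1/(1-\gamma^{L+\tau})$. The only condition on the walk is that it closes, $x_{i,H}=x_{i,T+\tau}$. Enumerating that state and using dynamic programming takes $O(HS(SC+m))$ operations.

We compare the outcome with the following class, which contains every $\delta$-safe trajectory of every centralized policy.

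\begin{definition}[benchmark]
A benchmark at $x$ is a random joint trajectory $(\xi_t)$ from $x$ such that $\E\,y_j(\xi_t)\le b_j-\delta\sqrt{b_j}$ for all $j$ and all $t<T$. Its value is its expected return.
\end{definition}

\begin{proposition}[unilateral gains bound the global gap]\label{prop:gap}
If there is a benchmark of value $R^*$ at $x$, then every joint plan $\pi$ from $x$ satisfies
\begin{equation}\label{eq:gap}
\sum_{i=1}^nG_i(\pi)\ge R^*-2\varepsilon-J(\pi).
\end{equation}
\end{proposition}

\begin{proof}
Draw the benchmark trajectory and apply Lemma~\ref{lem:closing} to its $i$-th component, obtaining a random plan $\pi'_i$. The first $T_0$ steps are unchanged, so
\begin{equation}\label{eq:reward}
\sum_i\E R_i(\pi'_i)\ge R^*-n\gamma^{T_0}\ge R^*-\varepsilon.
\end{equation}

Fix a resource $j$ and a time $t<H$, and drop these indices. Let $g_i$ and $g'_i$ be the loads of $\pi_i$ and $\pi'_i$. Put $y=\sum_ig_i$ and $y'=\sum_i\E g'_i$. The weights in \eqref{eq:closing} are common to all agents, so summing over $i$ gives
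\[
y'\le b-\delta\sqrt b+2\le b.
\]
The corresponding term of $\Phi(\pi)$ is $e^z$, where $z=\eta(y-b)$. If agent $i$ alone switches to $\pi_i'$, this term changes by $e^z(e^{\eta(g_i'-g_i)}-1)$. We have $e^v-1\le v+v^2$ for $|v|\le1$, and $(g'_i-g_i)^2\le g'_i+g_i$. The sum over $i$ of the expected changes is therefore at most
\[
e^z\big[\eta(1+\eta)y'-\eta(1-\eta)y\big].
\]
Since $\eta^2b=\Lambda$ and $\eta\delta\sqrt b=4\Lambda$,
\begin{align*}
\eta(1+\eta)y'&\le\eta b-3\Lambda+2\eta,\\
\eta(1-\eta)y&=\eta b-\Lambda+(1-\eta)z.
\end{align*}
Using $\Lambda\ge1+2\eta$, the sum of the expected changes is at most
\begin{align*}
e^z\big[-1-\Lambda-(1-\eta)z\big]
&\le-e^z+e^z\max\{0,-\Lambda-z\}\\
&\le-e^z+e^{-\Lambda},
\end{align*}
where the last step uses $ve^{-v}\le1$. Summing over the $mH$ pairs $(j,t)$ gives
\begin{equation}\label{eq:potential}
\sum_i\E\big[\Phi(\pi'_i,\pi_{-i})-\Phi(\pi)\big]\le-\Phi(\pi)+\frac{\varepsilon}{n+1}.
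\end{equation}
Finally, $G_i(\pi)\ge\E J(\pi_i',\pi_{-i})-J(\pi)$. By \eqref{eq:reward} and \eqref{eq:potential},
\[
\sum_iG_i(\pi)\ge R^*-\varepsilon-R(\pi)+(n+1)\Phi(\pi)-\varepsilon,
\]
which is \eqref{eq:gap}.
\end{proof}

We can now state the main convergence result.

\begin{theorem}[global guarantee for every equilibrium]\label{thm:main}
Suppose there is a benchmark of value $R^*$ at $x$.
\begin{enumerate}
\item Every Nash equilibrium of \eqref{eq:objective} is safe for all time and has return at least $R^*-2\varepsilon$.
\item From any initialization, Algorithm~\ref{alg} returns a joint plan that is safe for all time and has return at least $R^*-3\varepsilon$. It solves $O(n^2(n+\Lambda))$ single-agent problems, so its total cost is polynomial in $N$, $1/(1-\gamma)$, and $\log(1/\varepsilon)$.
\end{enumerate}
Whether or not a benchmark exists, any returned plan is safe.
\end{theorem}

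\begin{proof}
Any joint plan with $J(\pi)>-1$ is safe. Indeed, $(n+1)\Phi=R-J<n+1$, so each term of $\Phi$ is less than $1$. This gives $y_j(x_t)<b_j$ for $t<H$, and hence for all $t$ by periodicity. Also, $R\ge J$ for every plan.

At an equilibrium, \eqref{eq:gap} gives $J\ge R^*-2\varepsilon>-1$, which proves the first claim.

For the second claim, let $\Delta=\max\{0,R^*-2\varepsilon-J(\pi)\}$. By \eqref{eq:gap}, the first update of each iteration increases $J$ by at least $\Delta/n$. The other updates do not decrease $J$. So each iteration multiplies $\Delta$ by at most $1-1/n$. Initially,
\[
\Delta\le n+(n+1)mHe^{n/4}\le2\varepsilon e^{\Lambda+n/4}\le\varepsilon e^{\Lambda+n}.
\]
After $\lceil n(n+\Lambda)\rceil$ iterations we have $\Delta\le\varepsilon$, and thus $J\ge R^*-3\varepsilon>-1$. The last claim follows from the final test and periodicity.
\end{proof}

\begin{corollary}[identification of the maximal CIS]\label{cor}
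For each initial state, select an arbitrary Nash equilibrium or the final iterate of Algorithm~\ref{alg}. Let $\widehat\cS$ be the set of states visited by those selected plans that are safe. Then $\widehat\cS$ is controlled invariant and
\[
\cS_\delta\subseteq\widehat\cS\subseteq\cS_0.
\]
If $x\in\cS_{\delta'}$ for some $\delta'\ge\delta$, the plan selected at $x$ is safe and
\[
R\ge\max\Big\{R^{\rm opt}_\delta(x),\ \Big(1-\frac{\delta}{\delta'}\Big)R_0^{\rm opt}(x)\Big\}-3\varepsilon.
\]
\end{corollary}

\begin{proof}
A union of safe infinite trajectories is controlled invariant and lies in $\cS_0$. Every $\delta$-safe trajectory is a benchmark. So is the mixture that follows a $\delta'$-safe trajectory with probability $\delta/\delta'$ and an optimal safe trajectory otherwise. Apply Theorem~\ref{thm:main} to both.
\end{proof}

In particular, if some policy leaves a fixed fraction of every capacity unused, then every equilibrium earns a $1-O(\sqrt{\Lambda/\min_jb_j})$ fraction of the exact team optimum, up to $3\varepsilon$. An unsafe equilibrium is also informative. It certifies that \emph{every} joint policy violates the tightened constraints within $T$ steps. Missed states are thus separated from infeasible ones, up to the margin.

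\begin{remark}\label{rem:precision}
If the agents are shuffled uniformly at random, as in \cite{li}, the first update gains at least $\Delta/n$ in expectation, so $\E\Delta$ contracts at the same rate. Polynomially many bits of precision also suffice. If rounding costs at most $\varepsilon/n$ of $J$ per iteration, the proof gives $J\ge R^*-4\varepsilon>-1$.
\end{remark}

\begin{remark}
The equilibrium guarantee uses finiteness only to construct the walks in Lemma~\ref{lem:closing}. It therefore holds for nonlinear agents on arbitrary state spaces that can move between any two of their states in exactly $\tau$ steps. Use this $\tau$ in \eqref{eq:horizons}, and set $S=P=1$ elsewhere. The return walks then always exist, and the margin does not depend on the dimension of the agents.
\end{remark}

\subsection{Exact Identification for Identical Agents}
Theorem~\ref{thm:main} needs capacities of at least logarithmic size, which excludes collision avoidance. For identical agents, that case has an exact solution. The reduction to network flow over a finite horizon is standard \cite{yu}. The point here is that a short horizon decides safety for all time. A related problem for powers of patterned matrices is studied in \cite{poljak}.

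\begin{theorem}[zero margin]\label{thm:exact}
Suppose the agents have the same dynamics and rewards, and the constraints allow at most $b_j\in\{1,\dots,n\}$ agents in each local state $j$. Let $B=\sum_jb_j$. A joint state is in the maximal CIS if and only if the constraints can be met from it at times $0,\dots,B$. Membership is decidable in polynomial time. From each $x\in\cS_0$, a safe policy with return at least $R_0^{\rm opt}(x)-\varepsilon$ can be executed in time polynomial in $n,S,C,T_0$ per step.
\end{theorem}

\begin{proof}
Let $\mathcal W_k$ be the set of occupancy vectors, with any number of agents, from which the constraints can be met at times $0,\dots,k$. These sets decrease with $k$. The set $\mathcal W_{k+1}$ consists of the vectors in $\mathcal W_0$ with a successor in $\mathcal W_k$. So if $\mathcal W_k=\mathcal W_{k+1}$, this set is controlled invariant and equals all later ones.

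Let $\nu_k$ be the largest number of agents in a vector of $\mathcal W_k$. Since $\nu_0=B$, there is $k\le B$ with $\nu_k=\nu_{k+1}$. We show that $\mathcal W_k\subseteq\mathcal W_{k+1}$.

Form the time-expanded network on times $0,\dots,k$, with each node $(j,t)$ split into an arc of capacity $b_j$. Join a source to layer $0$ and layer $k$ to a sink. All arcs other than the split nodes have infinite capacity. Integral flows correspond to safe joint motions, and the maximum flow value is $\nu_k$.

Take $o\in\mathcal W_k$ and augment its flow to an integral maximum flow $F$. Simple augmenting paths do not decrease the flow on source arcs, so $F$ starts from some $o'\ge o$. Let $F'$ be the restriction to times $0,\dots,k$ of a safe motion of $\nu_{k+1}$ agents up to time $k+1$. It is also a maximum flow.

Fix a minimum cut. Both flows saturate its forward arcs and vanish on its backward arcs. We may therefore use $F$ on the source side and $F'$ on the sink side. The combined flow starts from $o'$ and ends where $F'$ ends, so it extends safely by one step. Thus $o'\in\mathcal W_{k+1}$, and deleting agents gives $o\in\mathcal W_{k+1}$.

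Membership is now one maximum-flow computation. For the return, find an integral flow from $x$ up to time $T_0+B$ that maximizes the discounted reward of the first $T_0$ steps. Follow it for $T_0$ steps, which loses at most $n\gamma^{T_0}\le\varepsilon$ and ends in $\mathcal W_B=\mathcal W_{B+1}$. From then on, repeatedly take the first step of a safe motion of length $B+1$.
\end{proof}

\section{Limits of Scalable Identification}
In this section, we show that the margin, the dependence on $P$, and convexity are all necessary in Theorem~\ref{thm:main}. Rewards play no role, so we fix $\gamma$ and $\varepsilon$, which gives $\delta=O(\sqrt{\log N})$. The lower bounds apply to all algorithms, including centralized ones.

\subsection{Optimality of the Margin}
We use the following form of the PCP theorem \cite{feige}. There is $\alpha>0$ such that, for 3CNF formulas in which each variable occurs at most five times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\alpha$ fraction of the clauses.

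\begin{theorem}[optimality of the margin]\label{thm:margin}
There is $c>0$ such that it is NP-hard to distinguish $x\in\cS_{c\sqrt{\ln N}}$ from $x\notin\cS_0$, even when $m=P=1$.
\end{theorem}

\begin{proof}
Take a formula as above with $M$ clauses, where $M$ is large. Give each clause two private Boolean slack variables. Define its residual as the number of its true literals, minus the two slack variables, minus $1$. Write the constant term as a multiple of a third private variable that is frozen at $1$. The vector of residuals is then $Az$, where $A$ is an integer matrix with $\Theta(M)$ columns, each of $\ell_1$ norm at most $5$. If the formula is satisfiable, then $Az=0$ for some admissible $z$. In the other case, $\|Az\|_2^2\ge\alpha M$ for all admissible $z$.

Let $\mathcal F\subseteq\{\pm1\}^M$ be a four-wise independent family of polynomial size \cite{abi}. For uniform $s\in\mathcal F$ and any vector $v$, we have $\E(s^\top v)^2=\|v\|_2^2$ and $\E(s^\top v)^4\le3\|v\|_2^4$. H\"older's inequality gives
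\begin{equation}\label{eq:moment}
\E|s^\top v|\ge\|v\|_2/\sqrt3.
\end{equation}

Let $k=\lceil\log_2M\rceil$. Create one agent for each $l\in\{1,\dots,k\}$ and each column $v$ of $A$. Its first action selects a bit $z^l_v$, with no choice if the variable is frozen. It then follows a path that records this bit and has one state for each pair $(s,\sigma)\in\mathcal F\times\{\pm1\}^k$, in an order common to all agents. Its load at that state is
\[
\frac12+\frac{1}{10}\,\sigma_l\,(s^\top A)_v\,z_v^l\in[0,1].
\]
The path ends in an absorbing state. The initial and absorbing states have load $1/2$. Thus $P=1$, $n=\Theta(kM)$, and $\ln N=\Theta(k)$.

Maximizing over $\sigma$ shows that the peak total load is
\[
\frac n2+\frac1{10}\max_{s\in\mathcal F}\sum_{l=1}^k|s^\top Az^l|.
\]
For a satisfiable formula, the agents can make this equal to $n/2$. In the other case, \eqref{eq:moment} shows that it is always at least $n/2+D$, where
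\[
D=\frac{k}{10}\sqrt{\alpha M/3}=\Theta\big(\sqrt{n\ln N}\big).
\]
Set $b=n/2+\lfloor D/2\rfloor=\Theta(n)$. The first case has slack at least $c\sqrt{b\ln N}$ for a constant $c>0$. The second case is infeasible.
\end{proof}

The next statement uses the classical Chinese remainder encoding of \cite{stockmeyer}.

\begin{proposition}[necessity of the period]
There is $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, no algorithm with running time polynomial in $n+S$ distinguishes $x\in\cS_{c\sqrt n}$ from $x\notin\cS_0$, even when $m=C=1$.
\end{proposition}

\begin{proof}
Associate the $v$-th prime $p_v$ with variable $v$. Time $t$ encodes the assignment in which $v$ is true exactly when $p_v$ divides $t$. Every assignment is encoded at some time. For each clause, create an agent that moves around a cycle whose length is the product of the primes of its variables. Its load is $1$ when the encoded assignment satisfies the clause and $0$ otherwise. The peak load is $n$ for a satisfiable formula and at most $(1-\alpha)n$ in the other case. Take $b=(1-\alpha/2)n$ and $c=\alpha/2$.
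\end{proof}

\subsection{Convexity Characterizes Tractability}
We now replace the capacities by an arbitrary constraint on the average load. Fix $m$ and a nonempty compact set $K\subseteq[0,1]^m$, and define
\[
v_K(x)=\min_{\text{trajectories from }x}\ \sup_{t\ge0}\ \operatorname{dist}_\infty\big(y(x_t)/n,\,K\big).
\]
The maximal CIS of the constraint $y(x)/n\in K$ is the zero set of $v_K$.

\begin{definition}[approximate identification]
In the problem $\mathrm{ID}(K,\zeta)$, the input is a team with $n\ge(\ln N)^2$, a state $x$, and $P$ written in unary. The task is to estimate $v_K(x)$ within additive error $\zeta$.
\end{definition}

For the lower bound, agents will have to agree on a common stream of bits. An approximate constraint lets a few agents dissent at each time, and different agents may dissent at different times. So every agent may alter a small fraction of the stream. The next lemma prevents an agent from changing its meaning in this way.

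\begin{lemma}[robust one-pass decoding]\label{lem:code}
Let $k=2^d$ with $d\ge2$. There are an encoding $E:\{0,1\}^k\to\{0,1\}^W$ and deterministic automata $D_1,\dots,D_k$ with the following properties. Each $D_v$ reads $W$ bits once and outputs $0$, $1$, or \emph{reject}. We have $D_v(E(z))=z_v$ for all $z$. Any two words on which $D_v$ outputs $0$ and $1$ differ in at least $W/4$ positions. The length $W$, the sizes of the automata, and the time to construct them are $k^{O(\log\log k)}$.
\end{lemma}

\begin{proof}
Let $\mathbb F$ be a field whose size $q\in[2d,4d)$ is a power of two. Order it with $0$ and $1$ first. Regard $z$ as a function on $\{0,1\}^d$, and list the values of its multilinear extension on $\mathbb F^d$ in lexicographic order.

For $v\in\{0,1\}^d$, we define a decoder on arbitrary tables of this shape by recursion on the depth. At depth $0$, it outputs the only entry. Otherwise it splits the table into $q$ consecutive blocks indexed by $\lambda\in\mathbb F$. It applies the decoder for $(v_2,\dots,v_d)$ to block $\lambda$, obtaining $e_\lambda$. It rejects if some block is rejected or if $\lambda\mapsto e_\lambda$ is not affine, and otherwise it outputs $e_{v_1}$. On the table of a multilinear function, it outputs the value at $v$.

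Suppose two tables are accepted with different outputs. Their affine functions are distinct, so they differ at $q-1$ or more values of $\lambda$. By induction, the tables differ in at least a $(1-1/q)^d\ge1/2$ fraction of their entries.

To obtain $E$, replace each field element by its Hadamard codeword of length $q$. Distinct codewords differ in $q/2$ positions. The automaton $D_v$ runs the decoder above, and also rejects invalid codewords and outputs outside $\{0,1\}$. Then $W=q^{d+1}$, and the distance claim follows.

The automaton stores its position, the current partial codeword, and the two values $e_0,e_1$ at each of the $d$ levels. These two values determine the affine function, so each later $e_\lambda$ can be checked on arrival. The number of states is $2^{O(q)}q^{O(d)}=k^{O(\log\log k)}$.
\end{proof}

We also use proofs of proximity in the following form \cite{bghsv,dinur}. For every $\rho'>0$, there are $\alpha'\in(0,1)$ and a polynomial-time map from Boolean circuits $\Gamma$ to 3CNF formulas $\varphi(u,w)$ with two properties. If $\Gamma(u)=1$, then some $w$ satisfies $\varphi(u,w)$. If $(u,w)$ violates less than an $\alpha'$ fraction of the clauses, then $u$ is within relative Hamming distance $\rho'$ of an input accepted by $\Gamma$.

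\begin{theorem}[dichotomy]\label{thm:dichotomy}
Let $K\subseteq[0,1]^m$ be nonempty and compact.
\begin{enumerate}
\item If $K$ is convex, then $\mathrm{ID}(K,\zeta)$ is solvable in polynomial time for every fixed $\zeta>0$.
\item If $K$ is not convex, there is $\zeta>0$ such that every language in $\mathrm{PSPACE}$ reduces to $\mathrm{ID}(K,\zeta)$ in time $\ell^{O(\log\log\ell)}$, where $\ell$ is the input length.
\end{enumerate}
Hence, unless $\mathrm{PSPACE}\subseteq\mathrm{DTIME}(\ell^{O(\log\log\ell)})$, approximate identification is polynomial for every fixed accuracy if and only if $K$ is convex.
\end{theorem}

\begin{proof}
\emph{Convex sets.} Assume $\zeta\le1$. By separation,
\[
\operatorname{dist}_\infty(\bar y,K)=\max_{\|a\|_1\le1}\Big\{a^\top\bar y-\max_{z\in K}a^\top z\Big\}.
\]
Choose finitely many rational pairs $(a_j,c_j)$, with $\|a_j\|_1\le1$ and $|c_j|\le1$, such that $\psi(\bar y)=\max_j(a_j^\top\bar y-c_j)$ is within $\zeta/4$ of this distance on $[0,1]^m$. Let $g_i$ denote the load vector of agent $i$. For $v\in[0,2]$, the constraint $\psi(y(x)/n)\le v$ is a capacity constraint with loads $(2+a_j^\top g_i)/3\in[0,1]$ and capacities $n(2+c_j+v)/3\in[n/3,5n/3]$.

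A trajectory along which $\psi\le v-4\delta/\sqrt n$ is $\delta$-safe for these capacities. Since $n\ge(\ln N)^2$, we have $4\delta/\sqrt n\le\zeta/4$ once $N$ exceeds a constant. Smaller instances are solved by exhaustive search.

Run Algorithm~\ref{alg}, with the precision of Remark~\ref{rem:precision}, for each $v$ in a grid of $[0,2]$ with spacing at most $\zeta/4$. Output the least $v$ for which a plan is returned. By Theorem~\ref{thm:main}, this happens only if $v\ge v_K(x)-\zeta/4$, and it happens whenever $v\ge v_K(x)+\zeta/2$. The error is thus less than $\zeta$.

\emph{Nonconvex sets, step 1: forcing agreement.} By compactness, there are distinct $a_0,a_1\in K$ whose open segment is disjoint from $K$. For a constant $\beta\in(0,1/2)$ chosen below, let
\[
c=\min_{\beta\le s\le1-\beta}\operatorname{dist}_\infty\big((1-s)a_0+sa_1,K\big)>0.
\]
Each local state will display a bit. Its load is a fixed rational vector within $c/4$ of $a_0$ or $a_1$, according to that bit. If all agents can display the same infinite word, then $v_K(x)\le c/4$. If $v_K(x)<3c/4$, then along some trajectory fewer than $\beta n$ agents disagree with the majority at each time. Accuracy $\zeta=c/5$ distinguishes $v_K(x)\le c/4$ from $v_K(x)\ge3c/4$.

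\emph{Step 2: encoding a computation.} Fix a deterministic polynomial-space machine and an input. Make the halting configurations fixed points. The input is accepted exactly when no configuration in the run $\chi_0,\chi_1,\dots$ is rejecting.

Encode configurations with an explicit binary linear code $\operatorname{Enc}$ of polynomial length and constant relative distance $\rho$. Let $\Gamma$ accept exactly the pairs $(\operatorname{Enc}\chi,\operatorname{Enc}\chi')$ in which $\chi$ is not rejecting and $\chi'$ is its successor. Let $\varphi(u,u',w)$ and $\alpha'$ be the formula and constant for $\rho'=\rho/5$. Set $\beta=\alpha'/16$.

Say that $u$ \emph{represents} $\chi$ if its relative distance from $\operatorname{Enc}\chi$ is less than $\rho/2$. A word represents at most one configuration. If a pair is within relative distance $\rho/5$ of an accepted pair, each half is within $2\rho/5$ of the corresponding half. We conclude:
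\begin{quote}
$(*)$ If $u$ represents $\chi$ and $(u,u',w)$ violates less than an $\alpha'$ fraction of the clauses, then $\chi$ is not rejecting and $u'$ represents its successor.
\end{quote}

\emph{Step 3: the agents.} Pad the variables $(u',w)$ to $k=2^d$ coordinates and apply Lemma~\ref{lem:code}. All agents display $0$ at time $0$, and later times are divided into rounds of $W$ steps.

There is one agent for each clause. Its actions choose the bits it displays. In each round, it runs at most three decoders on its own word, one for each literal. For a literal in $u'$ or $w$, it uses the current output for that coordinate. For a literal in $u$, it uses the previous round's output for the same coordinate of $u'$. In the first round, this value is taken from $\operatorname{Enc}\chi_0$.

The agent may finish a round only if no decoder rejects and its clause is satisfied. Delete all local states that have no infinite continuation, and redirect forbidden actions to permitted ones. At the end of a round, an agent has only a bounded number of possible states, so we can take $P=O(W)$. Replicating all agents equally ensures $n\ge(\ln N)^2$. The construction takes time $\ell^{O(\log\log\ell)}$.

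\emph{Step 4: correctness.} If the input is accepted, choose $w_t$ to satisfy $\varphi(\operatorname{Enc}\chi_{t-1},\operatorname{Enc}\chi_t,w_t)$. All agents can display $E(\operatorname{Enc}\chi_t,w_t)$ in round $t$, so $v_K(x)\le c/4$. In particular, if an initial state was deleted, the reduction can answer that the input is rejected.

Conversely, suppose $v_K(x)<3c/4$, and take the trajectory from step 1. Call a word \emph{close} in round $t$ if it differs from that round's majority word in fewer than $W/8$ positions. By Markov's inequality, less than an $8\beta$ fraction of the agents display a word that is not close.

Define $(u_t,w_t)$ by setting coordinate $v$ to $1$ exactly when $D_v$ outputs $1$ on some close word. Two close words differ in fewer than $W/4$ positions. By Lemma~\ref{lem:code}, every agent that displays a close word therefore obtains outputs that agree with $(u_t,w_t)$.

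Put $u_0=\operatorname{Enc}\chi_0$. The assignment $(u_{t-1},u_t,w_t)$ satisfies the clause of each agent whose words are close in round $t$ and, if $t>1$, in round $t-1$. So it violates less than a $16\beta=\alpha'$ fraction of the clauses. By $(*)$ and induction, $u_t$ represents $\chi_t$ for every $t$, and no $\chi_t$ is rejecting. Hence the input is accepted.
\end{proof}

\section{Conclusion}
For teams coupled through capacity constraints, scalability costs only a square-root margin. With periodic plans and an exponential penalty, every Nash equilibrium is safe forever and nearly team-optimal on the tightened maximal CIS, and agent-by-agent updates reach this guarantee in polynomial time. The margin is optimal up to a constant factor, and convexity of the constraint set marks the boundary of tractability. The results are theoretical, and we have not optimized the degree of the polynomial. They do not cover agents that share a physical plant, or the almost-sure stochastic formulation described in \cite{li}. We leave both cases open.

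\end{document}
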